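# Velocity profiles that are nearly fastest at every point

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-sided bound on the second or a higher derivative of the squared velocity destroys the lattice structure of velocity planning: in general no feasible profile is fastest at all points of the path. We ask how much of this structure survives. For the discretized problem with bounds on the squared velocity and on its first and second differences, one feasible profile, computable in $O(n\log n)$ operations on $n$ samples, is at least half of every other one. The factor 2 is optimal. For the continuous problem with an arbitrary velocity limit, a constant bound on the $k$-th derivative and no other constraint, one feasible profile dominates all the others up to a factor $O(\log^3k)$, while a factor of order $\log^2k$ can be necessary. The order $\log^2k$ is exact for polynomial profiles, and also when the dominating profile may exceed the derivative bound by a factor $O(\log k)$. The proof gives a finiteness principle for smooth selection on the line, with polynomially many points and a constant independent of $k$.

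KEYWORDS: Velocity Planning, Component-wise Maximum, Finiteness Principle, Splines.

## 1 Introduction

Many velocity planning problems have a feasible profile that is fastest at every point of the path. Such a component-wise maximum gives the best possible range reduction and minimizes all non increasing objective functions at once (see, e.g., [3, 5]).

Cabassi, Consolini and Locatelli [3] show that the maximum survives a lower bound on the second differences of the squared velocity, which they call a NAR constraint. The corresponding upper bound, the PAR constraint, falls outside their framework and is treated by local search. Chen and Ding [4] meet the same obstruction for jerk constraints, and recover feasibility by scaling down the maximum of a relaxation by an instance-dependent factor.

We ask whether the maximum is really lost or only loses a bounded factor. Call a feasible $w$ a *$\gamma$-maximum* if $v\le\gamma w$ for every feasible $v$. Since $w$ is a squared velocity, a $\gamma$-maximum covers every stretch of the path in at most $\sqrt\gamma$ times the least time in which any feasible profile covers that stretch.

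For the discretized problem of [3] the best factor is 2. Our main result concerns smoothness of arbitrary order $k$, where the best factor lies between constant multiples of $\log^2k$ and $\log^3k$. We do not close this gap, except in the two cases named in the abstract.

The closest earlier result we know is the finiteness principle of Fefferman, Israel and Luli [7, Theorem 3]. It says that a smooth function can be selected between two bounds, with a controlled loss in norm, if this can be done on all subsets of bounded size. On such a subset one can average the profiles that are fastest at its points. For the norms of [7], this gives a finite but unspecified $\gamma$ for each $k$. On the line, Favard's principle for interpolation [6] uses $k+1$ points, and de Boor [1] showed that its constant grows exponentially. We show that polynomially many points allow the constant 10. Averaging would then give a polynomial $\gamma$, and a second argument, based on sums of squares, makes it polylogarithmic.

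Section 2 states the problem and the main theorem. Section 3 treats the problem of [3], and Section 4 proves the lower bound. Section 5 proves the finiteness principle, and Section 6 completes the proof of the main theorem.

## 2 Description of the problem class

Throughout, $k\ge2$, and $C$ denotes absolute constants. For a function $f$ with Lipschitz derivative of order $k-1$ we write $|f|_k=\|f^{(k)}\|_\infty$. Functions on an interval are extended to $\mathbb R$ by their Taylor polynomials of degree $k-1$ at the endpoints, which preserves $|f|_k$.

Given any $u:[0,s_f]\to[0,\infty)$ and $J\ge0$, let
$$\mathcal F=\{w:\ 0\le w\le u \text{ on }[0,s_f],\ \ |w|_k\le J\},\qquad \bar w(t)=\sup_{w\in\mathcal F}w(t).$$
Thus $\bar w$ is the tightest valid upper bound. For $J=0$ the profiles are polynomials of degree less than $k$.

**Theorem 2.1** *For all $k\ge2$, $u$ and $J$ there is a function $f$ such that*
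$$\bar w\le f\le C(\log k)^2\,\bar w\ \text{ on }[0,s_f],\qquad |f|_k\le C(\log k)^3J.$$
*In particular, $\mathcal F$ has an $O(\log^3k)$-maximum, and an $O(\log^2k)$-maximum if $J=0$.*

The last statement follows by scaling $f$ down. Observation 4.1 will show that the order $(\log k)^2$ cannot be improved, whatever bound is allowed for $|f|_k$.

The proof works with finite sets of *nodes* $T=\{t_0<\dots<t_N\}$, $N\ge k$. We use the following terms.

- A *block* is a set $\{t_i,\dots,t_{i+k}\}$. Its *length* is $t_{i+k}-t_i$.
- $T$ is *$H$-balanced* if all its blocks have length at least $(t_N-t_0)/H$.
- A *certificate* on $T$ is a functional $\nu(f)=\sum_i\nu_if(t_i)$ that vanishes on polynomials of degree less than $k$. Its positive and negative parts are $\nu^+$ and $\nu^-$.
- The *kernel* of $\nu$ is $\phi(z)=\nu\big((\cdot-z)_+^{k-1}\big)/(k-1)!$. It is continuous, vanishes outside $[t_0,t_N]$, and satisfies $\nu(f)=\int\phi f^{(k)}$.

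The divided differences $D_0,\dots,D_{N-k}$ over the blocks form a basis of the certificates. Their kernels are B-splines.

For given bounds $\alpha\le\beta$ on $T$, put
$$M(T)=\min\{|f|_k:\ \alpha\le f\le\beta\text{ on }T\},\qquad \operatorname{val}(\nu)=\nu^+(\alpha)-\nu^-(\beta).$$
The closed convex set $\{f|_T:|f|_k\le M\}$ has support function $M\|\phi\|_1$ at certificates and $+\infty$ elsewhere. Separating it from the box $[\alpha,\beta]$ gives
$$M(T)=\max\{\operatorname{val}(\nu):\ \nu\text{ a certificate on }T,\ \|\phi\|_1\le1\}.\tag{1}$$

## 3 The case with acceleration, PAR and NAR constraints

Let $n\ge3$, $\mathbf u\in\mathbb R^n_+$ and $a,\delta\ge0$. Consider the constraints
$$0\le w_i\le u_i,\qquad |w_{i+1}-w_i|\le a,\qquad -2\delta\le w_{i-1}-2w_i+w_{i+1}\le2\delta.\tag{2}$$
The last two inequalities are the NAR and PAR constraints. With $u_1=u_n=0$ this is the feasible region of problem (11) in [3].

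For $1<p<n$ define the parabolas $\pi_{p,\sigma}(i)=u_p+\sigma(i-p)+\delta(i-p)^2$. Such a parabola is nonnegative on $\{1,\dots,n\}$ exactly when $-r_p\le\sigma\le l_p$, where, with $d$ an integer,
$$l_p=\min_{1\le d\le p-1}\Big(\frac{u_p}d+\delta d\Big),\qquad r_p=\min_{1\le d\le n-p}\Big(\frac{u_p}d+\delta d\Big).$$
This is a discrete form of Glaeser's inequality [8]. The algorithm below resembles the parabola corrections of [3] and the Lasry–Lions regularization [10]. Its guarantee comes from using the middle admissible slope.

> **Algorithm 1.**
> 1. For $1<p<n$ set $\pi_p=\pi_{p,(l_p-r_p)/2}$.
> 2. Set $z_i=\min\{u_i,\min_p\pi_p(i)\}$ for all $i$.
> 3. Return the component-wise maximum $\mathbf w$ of the vectors in $[\mathbf 0,\mathbf z]$ that satisfy the acceleration and NAR constraints.

**Observation 3.1** *Algorithm 1 returns a 2-maximum of (2) in $O(n\log n)$ arithmetic operations. No smaller factor is valid for all instances.*

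*Proof.* For interior $i$ we have $\pi_i(i)=u_i$, so $z_i=\pi_p(i)$ for some $p$. Since $\mathbf 0\le\mathbf z\le\pi_p$, the vector $\mathbf z$ satisfies the PAR constraints.

As in [3, Observation 6.1], so does $\mathbf w$. Indeed, some upper constraint on $w_i$ is active. If it is $w_i\le z_i$, the second difference of $\mathbf w$ at $i$ is at most that of $\mathbf z$. Otherwise it is at most 0.

Let $\mathbf v$ be feasible. The sequence $v_i-\delta(i-p)^2$ is concave, so $0\le\mathbf v\le\pi_{p,\sigma}$ for some $\sigma$, necessarily in $[-r_p,l_p]$. The slope $\sigma'=l_p-r_p-\sigma$ lies in the same interval, whence
$$\mathbf v\le\pi_{p,\sigma}+\pi_{p,\sigma'}=2\pi_p .$$
Thus $\mathbf v/2$ competes in step 3, and $\mathbf v\le2\mathbf w$.

Step 1 is done by bisection. After subtracting $\delta i^2$, step 2 is a lower envelope of lines. For step 3, the forward–backward pass of [3, Algorithm 2] gives the largest $\mathbf z'\le\mathbf z$ that obeys the acceleration constraints. Take $w_i+\delta i^2$ to be the lower convex hull of $z'_i+\delta i^2$. Between consecutive contact points the increments of $\mathbf w$ do not increase. The first is at most the corresponding increment of $\mathbf z'$, and the last is at least the corresponding one. Hence the acceleration constraints still hold.

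Finally, take $a=2$, $\delta=1$ and $\mathbf u=(0,2,2,0,2,2,0)$. Both $(0,2,2,0,0,0,0)$ and its mirror image are feasible, but every feasible vector has $w_3+w_5\le2$. □

## 4 A lower bound for higher orders

**Observation 4.1** *There are numbers $a_k=(4/\pi^2-o(1))\log^2k$ with the following property. For all $J,B\ge0$ there is a continuous $u>0$ with $\bar w=u$ such that every $f\ge\bar w$ with $|f|_k\le B$ satisfies $f\ge a_ku$ at some point.*

*Proof.* Rescale the path to $[-1,1]$. Let $n=\lceil k/2\rceil$, $\vartheta_i=(i-\frac12)\pi/n$ and $x_i=\cos\vartheta_i$ for $i=1,\dots,n$. Let $l_i$ be the Lagrange basis at these points, $\Lambda=\sum_i|l_i|$, and $u=A\Lambda^2$ with $A>0$. All the polynomials $A(\sum_i\pm l_i)^2$ have degree less than $k$ and are feasible, so $\bar w=u$.

The Gauss and Lobatto rules for the Chebyshev weight are both exact up to degree $2n-1\ge k-1$, so their difference is a certificate. Hence, for some $b_k$ depending only on $k$,
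$$\frac1n\sum_i\frac{f(x_i)}{A}\ \ge\ \frac1n\sum_{j=1}^{n-1}\Lambda\Big(\cos\frac{j\pi}n\Big)^2-\frac{b_kB}A .$$
For $\vartheta=j\pi/n$ in a fixed compact subset of $(0,\pi)$,
$$\Lambda(\cos\vartheta)=\frac1n\sum_i\frac{\sin\vartheta_i}{|\cos\vartheta-\cos\vartheta_i|}=\frac1\pi\sum_i\frac1{|j-i+\frac12|}+O(1)=\frac2\pi\log n+O(1).$$
Since $u(x_i)=A$, it suffices to choose $A\ge b_kB$. □

**Remark 4.1** *Theorem 2.1 needs nonnegativity on the whole interval, and fails for $k$-th differences on a grid. On $\{0,\dots,k\}$ impose $\sum_i(-1)^i\binom kiw_i=0$, with $u_i=1$ for odd $i$ and $u_i=2^{k-1}/\binom ki$ for even $i$. Each even coordinate can reach its bound, but $\sum_{i\text{ even}}w_i/u_i\le1$. Thus $\gamma\ge\lfloor k/2\rfloor+1$.*

## 5 Reduction to balanced sets of nodes

In this section the bounds $\alpha\le\beta$ are arbitrary.

### 5.1 Two properties of certificates

**Lemma 5.1** *If $M(T)>0$, the maximum in (1) is attained by a certificate of the form $\pm\sum_i(-1)^ic_iD_i$ with $c_i\ge0$, where the $D_i$ refer to the blocks of its own support. No cancellation occurs in this sum, and the weights alternate in sign along the support.*

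*Proof.* Pass to a minimal subset with the same value of $M$. Then every optimal certificate has full support.

For large $n$, replace $\|\phi\|_1$ in (1) by the norm $\frac1n\sum_{z\in\mathbb Z/n}|\phi(z)|$. Let $\nu_n$, with kernel $\phi_n$, be an extreme point of the set of maximizers. A subsequence converges to an optimal certificate. Along it, $\nu_n$ eventually has full support, so val is linear near $\nu_n$. Hence $\nu_n$ is an extreme point of the unit ball.

The zeros of $\phi_n$ in $\mathbb Z/n$ therefore determine $\phi_n$ up to a factor. Otherwise some nonzero kernel $\psi$ would vanish at them and satisfy $\sum_z\psi(z)\operatorname{sgn}\phi_n(z)=0$, and $\phi_n\pm\varepsilon\psi$ would lie in the ball.

By Cramer's rule, the B-spline coefficients of $\phi_n$ are proportional to the alternately signed maximal minors of a collocation matrix. All minors of a B-spline collocation matrix at increasing points are nonnegative [2]. This gives the stated form, which passes to the limit. Finally, the weight of $(-1)^iD_i$ at a node $t_l$ of its block has sign $(-1)^{k-l}$, independently of $i$. □

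The next proof uses the classical link between spline determinants and volumes of Gelfand–Tsetlin polytopes (see [11]).

**Lemma 5.2** *If all blocks have length at least $h$, every kernel satisfies $\|\phi\|_\infty\le4k^2N\|\phi\|_1/h$.*

*Proof.* For $z=(z_0,\dots,z_{N-k})$, let $Z(z)$ be the determinant of the values at the nodes of the functions $t^p/p!$, $0\le p<k$, and $(t-z_i)_+^{k-1}/(k-1)!$. Keep the first $k$ rows and replace the others by the divided differences. This shows that $Z$ is a nonzero multiple of the B-spline collocation determinant. By Cramer's rule,
$$\phi(s)Z(z)=\sum_i\phi(z_i)\,Z(z_0,\dots,z_{i-1},s,z_{i+1},\dots).\tag{3}$$

Write $x\succ x'$ if $x_i\le x'_i\le x_{i+1}$ for all $i$. In the original determinant, subtract consecutive rows and write the differences as integrals. Repeating this shows that, for increasing $z$, $Z(z)$ is the volume of
$$P(z)=\{(t^1,\dots,t^{k-1}):\ (t_0,\dots,t_N)\succ t^1\succ\dots\succ t^{k-1}\succ z\}\subset\mathbb R^d,$$
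where $d\le(k-1)N$.

The set $P(z)$ is nonempty if $z$ is increasing and $t_i\le z_i\le t_{i+k}$ for all $i$. Indeed, take $t^p_i=\min\{t_{i+p},z_i\}$, with $z_i=\infty$ for $i>N-k$. These conditions hold on the open cube of side $h/(k+1)$ whose center has coordinates $(t_i+\dots+t_{i+k})/(k+1)$.

Let $z^*$ be an increasing maximizer of $|Z|$, let $z'$ lie in this cube, and put $\vartheta=1/(2d)$. By convexity, $P((1-\vartheta)z^*+\vartheta z')$ contains a translate of $(1-\vartheta)P(z^*)$. So $Z\ge\frac12\max|Z|$ on a cube of side $\vartheta h/(k+1)$, whose coordinate intervals are disjoint. On that cube (3) gives $|\phi(s)|\le2\sum_i|\phi(z_i)|$. Averaging over it proves the claim. □

### 5.2 A cutoff function

Let $P_ag$ be the Taylor polynomial of degree $k-1$ of $g$ at $a$. Leibniz's rule and Taylor's formula give
$$\Big(\frac{g(t)}{t-b}\Big)^{(k)}=\frac{g^{(k)}(t)}{t-b}+\frac{(-1)^kk!}{(t-b)^{k+1}}\Big(P_ag(b)+\int_a^tg^{(k)}(z)\frac{(b-z)^{k-1}}{(k-1)!}\,dz\Big).$$
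Hence, for $b\le a$ and almost every $t>a$,
$$\Big|\Big(\frac{g(t)}{t-b}\Big)^{(k)}\Big|\le\frac{2|g|_k}{t-b}+\frac{k!\,|P_ag(b)|}{(t-b)^{k+1}}.\tag{4}$$
The constant 2 does not depend on $k$. We exploit this by building a cutoff from simple fractions. Put $R=2^{22}k^9$.

**Lemma 5.3** *There is a $C^k$ function $\theta:\mathbb R\to[0,1]$, equal to 1 on $(-\infty,0]$ and to 0 on $[R,\infty)$, with the following property. If $g$ takes weakly alternating signs at $k+1$ points of $[-1,1]$, then $|\theta g|_k$ and $|(1-\theta)g|_k$ are at most $C_0|g|_k$, where $C_0$ is absolute.*

*Proof.* Assume $|g|_k\le1$. Consecutive divided differences of each order less than $k$ have weakly opposite signs. So each of $g,\dots,g^{(k-1)}$ vanishes somewhere in $[-1,1]$, and $|g^{(k-j)}(0)|\le2^j$ for $1\le j\le k$. For $s\ge0$ and $t\ge4k$ it follows that
$$k!\,|P_0g(-s)|\le\sum_{j=1}^k(2k)^js^{k-j}\le(t+s)^k.$$
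By (4),
$$\big|\big(g(t)/(t+s)\big)^{(k)}\big|\le3/(t+s)\qquad(t\ge4k,\ s\ge0).\tag{5}$$

For $t\in\mathbb C\setminus(-\infty,0]$ let $z=t^{1/4}$. Put $z_1=(4k)^{1/4}$ and $z_2=32k^2z_1=R^{1/4}$, and define
$$B_i=\Big(\frac{z_i-z}{z_i+z}\Big)^{2k},\qquad \varrho_i=\min\Big\{\frac{|z|}{z_i},\frac{z_i}{|z|}\Big\}.$$
If $|x|\le1$ and $|\arg x|\le\pi/4$, then $\big|\frac{1-x}{1+x}\big|^2\le1-|x|/\sqrt2$ and $\big|1-\frac{1-x}{1+x}\big|\le2|x|$. Therefore
$$|B_i|\le e^{-k\varrho_i/\sqrt2},\qquad|1-B_i|\le4k\varrho_i .\tag{6}$$
In particular $|(1-B_1)(1-B_2)|\le16k^2z_1/z_2=\frac12$. Thus
$$\Theta=\frac{B_2}{1-(1-B_1)(1-B_2)}$$
is bounded and analytic on the slit plane, and tends to 1 at infinity. On the positive axis it takes values in $[0,1]$. Moreover, $1-\Theta$ has a zero of order $2k$ at $4k$, and $\Theta$ has one at $R$. Let $\theta=\Theta$ on $[4k,R]$, continued by 1 on the left and by 0 on the right.

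Cauchy's formula gives
$$\Theta(t)=1+\int_0^\infty\frac{\rho(s)}{t+s}\,ds,\qquad\rho(s)=-\frac1\pi\operatorname{Im}\Theta(-s+i0).$$
By (6),
$$|\operatorname{Im}\Theta|\le C\sum_i|\operatorname{Im}B_i|\le C\sum_i\min\{4k\varrho_i,\ e^{-k\varrho_i/\sqrt2}\},$$
so $\int_0^\infty|\rho(s)|\,ds/s\le C$. Now (5) gives $|\theta g|_k\le1+3\int_0^\infty|\rho(s)|\,ds/s$. □

### 5.3 A finiteness principle

An $H$-balanced set has at most $k(H+1)$ points. The next theorem therefore involves only subsets of polynomial size.

**Theorem 5.1** *There is an absolute constant $c_0$ such that, if $M(T')\le M_0$ for all $k^{c_0}$-balanced subsets $T'$ of a finite set $T$, then $M(T)\le10M_0$.*

*Proof.* Call a set *nearly $H$-balanced*, with $H\ge1$, if the length condition holds for all blocks except possibly the first and the last. This property passes to subsets.

*Step 1. If $T'\subset T$ is nearly $H$-balanced and $k^{c_0}\ge3H\big(16k^3(H+2)\big)^2$, then $M(T')\le5M_0$.*

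Assume $M(T')>0$ and take $\nu$ from Lemma 5.1, with $\|\phi\|_1=1$. Let its support have diameter $L$ and $N+1$ points, so that $N\le k(H+2)$. Put $\rho_0=L/(3H)$ and $\rho_{p+1}=\rho_p/(16k^2N)$.

At most two blocks have length at most $\rho_0$. Hence, for some $p\in\{0,1,2\}$, no block has length in $(\rho_{p+1},\rho_p]$. Call a block *short* if its length is at most $\rho_{p+1}$. Short blocks are first or last, their convex hulls are disjoint, and some block is not short.

Delete the terms of the short blocks from $\nu$, and let $\phi'$ be the kernel of the remainder. By Lemma 5.2, at most half of $\|\phi'\|_1$ lies on the hulls of the short blocks. Elsewhere $\phi'=\phi$. So $\|\phi'\|_1\le2$, and the deleted kernels have total norm at most 3.

The remainder and each deleted term are certificates on $k^{c_0}$-balanced sets. Their values add up to $\operatorname{val}(\nu)$, since there is no cancellation. By (1), $\operatorname{val}(\nu)\le5M_0$.

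*Step 2. Choice of a window.*

Assume $M=M(T)>0$. Take $\nu$ from Lemma 5.1, replace $T$ by its support, and let $f$ attain $M$. Equality holds throughout $M=\operatorname{val}(\nu)\le\nu(f)\le M$. Hence $f=\alpha$ where $\nu_i>0$, $f=\beta$ where $\nu_i<0$, and $\phi f^{(k)}=M|\phi|$ almost everywhere.

Let $\ell(t)$ be the least $r$ such that $[t-r,t+r]$ contains $k+1$ nodes. This function is 1-Lipschitz and bounded away from 0. By continuity we can tile $\mathbb R$ with consecutive closed intervals $I_n$, $n\in\mathbb Z$, such that
$$|I_n|=2R\min_{I_n}\ell .$$
The lengths of adjacent intervals differ by a factor of at most $2R+1$.

Number the intervals so that $\int_{I_0}|\phi|$ is largest, and put $\sigma_j=\sum_{|n|\le j}\int_{I_n}|\phi|$. Since $\sigma_j\le(2j+1)\sigma_0$, there is $j$, bounded by an absolute constant, such that
$$\sigma_{j+1}-\sigma_j\le\sigma_j/(3C_0).\tag{7}$$
The window $V=\bigcup_{|n|\le j+1}I_n$ then satisfies $|V|\le k^C\min_V\ell$.

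Let $c_\pm$ minimize $\ell$ on $I_{\pm(j+1)}$, and let $T_\pm$ consist of the $k+1$ nodes nearest to $c_\pm$. Put $T'=(T\cap V)\cup T_-\cup T_+$. This set has diameter at most $3|V|$, and at most $k+1$ points on either side of $V$. So the hull of each of its blocks, other than the first and the last, meets $V$ and has length at least $\min_V\ell$. Thus $T'$ is nearly $k^C$-balanced. Fix $c_0$ so that Step 1 applies.

*Step 3. Comparison.*

There is $\tilde f$ with $\alpha\le\tilde f\le\beta$ on $T'$ and $|\tilde f|_k\le5M_0$. The difference $g=\tilde f-f$ satisfies $\nu_ig(t_i)\ge0$ on $T'$. It therefore takes weakly alternating signs on $T_-$ and on $T_+$.

Put $r=\ell(c_+)$. If $[c_+,c_++Rr]\subset I_{j+1}$, let $\eta_+(t)=\theta((t-c_+)/r)$. Otherwise $[c_+-Rr,c_+]\subset I_{j+1}$, and we let $\eta_+(t)=1-\theta((c_+-t)/r)$. In both cases $\eta_+$ passes from 1 to 0 within $I_{j+1}$. Define $\eta_-$ symmetrically and set $\eta=\eta_-\eta_+$.

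The function $\eta$ is nonnegative, vanishes outside $V$, and equals 1 on the $I_n$ with $|n|\le j$. By Lemma 5.3 and (7),
$$0\le\nu(\eta g)=\int\phi\,(\eta g)^{(k)}\le(5M_0-M)\sigma_j+\tfrac13(5M_0+M)\sigma_j .$$
Hence $M\le10M_0$. □

## 6 The case of balanced sets

It remains to prove the following inequality. Nonnegativity of the profiles between the nodes enters here.

**Observation 6.1** *Let $T\subset[0,s_f]$ be $H$-balanced and put $Q=kH$. Every certificate on $T$ satisfies*
$$\nu^+(\bar w)\le C(\log Q)^2\,\nu^-(\bar w)+C(\log Q)^3J\|\phi\|_1 .$$

By scaling, assume $t_N-t_0=1$ and $\|\phi\|_1=1$. Then $N\le2Q$, and $\|\phi\|_\infty\le8Q^3$ by Lemma 5.2.

### 6.1 An approximate interpolation formula

Define
$$G(b)=\sum_i\frac{\nu_i}{b-t_i},\qquad F_v(b)=\sum_i\frac{\nu_iv(t_i)}{b-t_i}.$$

**Lemma 6.1** *Let $Y\supset T$ be an interval of length at most 2. There is a function $e$ on $Y$, with $\|e\|_1\le C\log Q$ and $\|e\|_2\le CQ^4$, such that $|F_v-vG|\le e\,|v|_k$ on $Y\setminus T$ for all $v$.*

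*Proof.* Fix $b\in Y\setminus T$. Let $d=d(b)$ be its distance from $T$, and put $r=d/(2k^2)$. The functional
$$v\mapsto v(b)G(b)-F_v(b)=\nu\Big(\frac{v-v(b)}{\cdot-b}\Big)$$
is a certificate on $T\cup\{b\}$. Call its kernel $\psi$.

Apply it to the function $v$ that vanishes on $(-\infty,b+r]$ and has $v^{(k)}=\operatorname{sgn}\psi$ beyond. By (4),
$$\int_{b+r}^\infty|\psi|\le2\int_{b+r}^\infty\frac{|\phi(t)|}{t-b}\,dt .$$
On $[b,b+d]$ the kernel $\psi$ is a polynomial of degree less than $k$. Its Legendre expansion gives $|\psi|\le(k^2/d)\int_b^{b+d}|\psi|$ there, so $\int_b^{b+r}|\psi|\le\int_{b+r}^{b+d}|\psi|$. The left side of $b$ is symmetric. Hence
$$\|\psi\|_1\le e(b):=4\int_{|t-b|\ge r}\frac{|\phi(t)|}{|t-b|}\,dt .$$

We have $e(b)\le CQ^3\log(4k^2/d(b))$, so $\|e\|_2\le CQ^3\sqrt N\log k\le CQ^4$. The set where $d(b)<Q^{-9}$ has measure at most $CQ^{-8}$. By the Cauchy–Schwarz inequality it contributes at most $C$ to $\|e\|_1$. Elsewhere $r\ge Q^{-11}/2$, and Fubini's theorem bounds the contribution by $C\log Q$. □

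### 6.2 Nonnegative rational functions

Fix interlacing points $p=y_0<x_1<y_1<\dots<x_m<y_m=q$, with $m\ge1$. Put $\omega(t)=(t-p)(q-t)$ and
$$K(y,s)=\frac1{|y-s|}+\frac1{\sqrt{\omega(s)}}+\frac{\sqrt{\omega(y)}}{\sqrt{\omega(s)}\,|y-s|}.$$
If a rational function $\Pi$ has a nonnegative coefficient of $(t-s)^{-2}$ at $s$, we write $a_s(\Pi)$ for its square root. Note that $a_s(\Pi_1+\Pi_2)\le a_s(\Pi_1)+a_s(\Pi_2)$.

**Lemma 6.2** *Let $\Pi$ be a real rational function, finite at infinity and nonnegative on $[p,q]$, whose poles lie in $(p,q)$ and have order at most 2. For $y\in[p,q]$ not a pole,*
$$\sqrt{\Pi(y)}\le\sqrt{\max\{\Pi(\infty),0\}}+\sum_sa_s(\Pi)K(y,s).$$

*Proof.* By the Markov–Lukács theorem [12, Theorem 1.21.1], a polynomial of degree at most $2n$ that is nonnegative on $[p,q]$ equals $P_1^2+\omega P_2^2$, with real $P_1,P_2$ of degrees at most $n$ and $n-1$. Clearing denominators, we obtain
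$$\Pi(t)=\Big(c+\sum_s\frac{c_s}{t-s}\Big)^2+\omega(t)\Big(\sum_s\frac{c'_s}{t-s}\Big)^2 .$$
Here $c_s^2+\omega(s)c_s'^2=a_s(\Pi)^2$ and $c^2=\Pi(\infty)+(\sum_sc'_s)^2$. The triangle inequality concludes the proof. □

Let $\Psi(t)=\prod_j(t-y_j)/\prod_i(t-x_i)$. By interlacing,
$$\Psi=t+c-\sum_i\frac{\mu_i}{t-x_i},\qquad\frac1\Psi=\sum_j\frac{\lambda_j}{t-y_j},\qquad\frac\Psi\omega=-\sum_i\frac{\mu_i/\omega(x_i)}{t-x_i},$$
where $\mu_i,\lambda_j>0$ and $\sum_j\lambda_j=\sum_i\mu_i/\omega(x_i)=1$.

For a closed interval $I$, let $2I$ and $3I$ be its concentric dilates. Let $\zeta_I$ be the point of the upper half-plane at height $|I|$ above its center.

**Lemma 6.3** *The following statements hold, where in (ii) and (iii) we assume $3I\subset[p,q]$.*

*(i) The matrix $\big(\sqrt{\lambda_j\mu_i}\,K(y_j,x_i)\big)$ has Euclidean operator norm at most $1+2\lceil\log_2(2m+1)\rceil$.*

*(ii) Summing over the $y_j$ outside the interior of $3I$,*
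$$\sum_j\lambda_j\max_{s\in2I}K(y_j,s)^2\le\frac C{|I|\,|\Psi(\zeta_I)|}.$$

*(iii) For every continuous $\epsilon\ge0$ on $I$ there is a rational function $U_I$, nonnegative on $\mathbb R$ and zero at infinity, with only double poles, all in $2I$, such that*
$$U_I\ge|\Psi|\epsilon\ \text{ on }I,\qquad\sum_sa_s(U_I)\le C\Big(|I|\,|\Psi(\zeta_I)|\int_I\epsilon\Big)^{1/2}.$$

*Proof.* (i) The divided difference of $\Psi$ at $y_j,y_l$ is
$$1+\sum_i\frac{\mu_i}{(y_j-x_i)(y_l-x_i)}.$$
It equals 0 for $j\ne l$ and $1/\lambda_j$ for $j=l$. So the matrix $O=\big(\sqrt{\lambda_j\mu_i}/(y_j-x_i)\big)$ is part of a matrix with orthonormal rows, and $\|O\|\le1$.

To pass to absolute values we use the standard dyadic argument for triangular truncation (cf. [9]). Bisect the ordered list of the $2m+1$ points repeatedly. The pairs first separated at a given level form submatrices of $O$, each of constant sign, in disjoint rows and columns. So each level contributes at most 1 to the norm of the matrix of absolute values.

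This handles the first term of $K$. The same argument with $\Psi/\omega$ handles the third. The second gives a rank one matrix of norm 1.

(ii) Write $\zeta=\zeta_I$. For $s\in2I$, the quantities $|y_j-s|$ and $\omega(s)$ are comparable to $|y_j-\zeta|$ and $|\omega(\zeta)|$. The claim follows from the identities
$$-\operatorname{Im}\frac1{\Psi(\zeta)}=\sum_j\frac{\lambda_j|I|}{|y_j-\zeta|^2},\qquad-\operatorname{Im}\frac{\omega(\zeta)}{\Psi(\zeta)}=|I|+\sum_j\frac{\lambda_j\omega(y_j)|I|}{|y_j-\zeta|^2}.$$

(iii) Assume $\int_I\epsilon>0$, since otherwise $U_I=0$ will do. We have
$$|I|\Big(1+\sum_i\frac{\mu_i}{|\zeta-x_i|^2}\Big)=\operatorname{Im}\Psi(\zeta)\le|\Psi(\zeta)|.\tag{8}$$
Let $\Psi_I=-\sum_{x_i\in2I}\mu_i/(t-x_i)$. By (8), $\sum_{x_i\in2I}\mu_i\le2|I|\,|\Psi(\zeta)|$, and so $|\Psi_I(\zeta)|\le2|\Psi(\zeta)|$. Also by (8), the values of $\Psi-\Psi_I$ at $\zeta$ and at any $t\in I$ differ by at most $C|\Psi(\zeta)|$. With $s_I$ the center of $I$, it follows that on $I$
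$$\Psi^2\le U_1:=2\Psi_I^2+\frac{C|I|^2|\Psi(\zeta)|^2}{(t-s_I)^2},\qquad\sum_sa_s(U_1)\le C|I|\,|\Psi(\zeta)|.$$

Next, divide $I$ into cells so fine that the upper Riemann sum of $\epsilon$ is at most $2\int_I\epsilon$. Let $U_2$ be the sum, over the cells $E$ with midpoints $s_E$, of $(|E|\max_E\epsilon)^2/(t-s_E)^2$. Then $\epsilon^2\le U_2$ on $I$ and $\sum_sa_s(U_2)\le2\int_I\epsilon$.

Take $U_I=\kappa U_1+U_2/\kappa$, with $\kappa=\int_I\epsilon\,\big/\big(|I|\,|\Psi(\zeta)|\big)$. □

### 6.3 Proof of the upper bound

*Proof of Observation 6.1.* Fix $\tau>0$. For each node $y$ of positive weight, add $\tau$ to a suitable element of $\mathcal F$ to get a function $v_y$ with
$$v_y(y)\ge\bar w(y),\qquad\tau\le v_y\le\bar w+\tau\ \text{ on }[0,s_f],\qquad|v_y|_k\le J.$$
Choose a closed interval $Y$ of length at most 2, containing $T$ in its interior, on which all the $v_y$ are positive. The function $\epsilon=\max_y|F_{v_y}-v_yG|$ extends continuously to $Y$, because the $v_y$ are $C^1$. By Lemma 6.1, $\epsilon\le Je$.

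Consider the function equal to $\operatorname{sgn}G$ on $Y$, to $-1$ left of $Y$, and to $+1$ right of $Y$. It changes sign at most $2N+3$ times, at points $y_0<x_1<\dots<x_m<y_m$ of $Y$. Nodes of positive weight are among the $y_j$, and nodes of negative weight are among the $x_i$. Use these points in Section 6.2. Then $\Psi G\ge0$ on $Y$.

Put $\xi_i^2=\nu^-(\{x_i\})(\bar w(x_i)+\tau)$ with $\xi_i\ge0$, and $\xi_i=0$ if $x_i$ is not a node. Fix a node $y_j$ of positive weight, and let $v=v_{y_j}$ and $\Pi=\Psi F_v$. The poles of $\Pi$ are among the $x_i$ and have order at most 2. Moreover,
$$a_{x_i}(\Pi)\le\sqrt{\mu_i}\,\xi_i,\qquad\Pi(\infty)=\nu(v)\le J,\qquad\Pi(y_j)\ge\frac{\nu^+(\{y_j\})\,\bar w(y_j)}{\lambda_j}.$$
Since $\Psi Gv\ge0$ on $Y$, we also have $\Pi\ge-|\Psi|\epsilon$ on $[p,q]$.

Let $\mathcal W_j$ be the family of maximal dyadic intervals $I$ such that $3I\subset[p,q]$ and $y_j$ is not interior to $3I$. They cover $(p,q)\setminus\{y_j\}$. Each lies within distance $C|I|$ of $p$, $q$ or $y_j$, so there are at most $C$ of each length.

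The function $\Psi$ vanishes at these three points. Hence, for any $\tau'>0$, adding $\tau'$ and finitely many of the $U_I$, $I\in\mathcal W_j$, makes $\Pi$ nonnegative on $[p,q]$. Apply Lemma 6.2 at $y_j$ and let $\tau'\to0$:
$$\Big(\frac{\nu^+(\{y_j\})\bar w(y_j)}{\lambda_j}\Big)^{1/2}\le\sqrt J+\sum_iK(y_j,x_i)\sqrt{\mu_i}\,\xi_i+C\sum_{I\in\mathcal W_j}\max_{s\in2I}K(y_j,s)\Big(|I|\,|\Psi(\zeta_I)|\int_I\epsilon\Big)^{1/2}.$$

Take the $\ell^2$ norm over these $j$, with weights $\lambda_j$. The left side becomes $\nu^+(\bar w)^{1/2}$. The first term on the right contributes at most $\sqrt J$. By Lemma 6.3(i), the second contributes at most $C\log Q\cdot\nu^-(\bar w+\tau)^{1/2}$.

Split the last sum according to the length $|I|=2^{-n}$, $n\ge0$. Let $E_n$ be the union of the intervals of this length in all the $\mathcal W_j$, so that $|E_n|\le CQ2^{-n}$. By Lemma 6.3(ii), this part has norm at most $C(\int_{E_n}\epsilon)^{1/2}$. By Lemma 6.1,
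$$\int_{E_n}\epsilon\le CJ\min\{\log Q,\ Q^52^{-n/2}\}.$$
The sum of these norms over $n$ is therefore at most $C\sqrt J(\log Q)^{3/2}$. Squaring and letting $\tau\to0$ proves the observation. □

*Proof of Theorem 2.1.* Take $\alpha=\bar w$ and $\beta=C(\log k)^2\bar w$, with $C$ large. Observation 6.1 with $H=k^{c_0}$, together with (1), gives $M(T')\le C(\log k)^3J$ for all $k^{c_0}$-balanced $T'\subset[0,s_f]$. By Theorem 5.1, ten times this bound holds for every finite $T\subset[0,s_f]$.

The functions that obey this derivative bound, and lie between $\alpha$ and $\beta$ at $k$ fixed points, form a compact subset of $C[0,s_f]$. By the finite intersection property, one of them lies between $\alpha$ and $\beta$ everywhere. □

## 7 Conclusions and future work

In the two settings studied here, a two-sided smoothness constraint leaves an approximate component-wise maximum. Its quality does not depend on the velocity limit, on the length of the path, or on the size of the derivative bound. In terms of velocity, the worst-case loss is exactly $\sqrt2$ for the discretized problem of [3]. For continuous profiles of order $k$ it lies between $(2/\pi-o(1))\log k$ and $O(\log^{3/2}k)$.

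Three questions remain open. The first is whether $(\log k)^3$ in Theorem 2.1 can be lowered to $(\log k)^2$. The second is whether the theorem persists under an additional acceleration bound. The third is whether an approximate maximum of order $k\ge3$ can be built by a procedure as direct as Algorithm 1.
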